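# Signed Tropicalizations of Convex Semialgebraic Sets without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize all signed valuations of convex semialgebraic sets over the field of generalized real Puiseux series. Skomra gave such a characterization for regular sets and asked how to remove that hypothesis. We show that the sets in question are exactly those obtained by intersecting a semilinear TO-convex set with the signed valuation of an affine subspace, projecting, and closing every stratum. Unlike the criterion for regular sets, ours uses auxiliary coordinates, and we prove that no algorithmic criterion can replace it. Being the signed valuation of a convex semialgebraic set is undecidable for compact semilinear sets in dimension 10, even if the set is known to be the signed valuation of a convex set and only two coordinates change sign.

**Keywords:** Convex algebraic geometry, Tropical convexity, Semialgebraic sets, Real closed valued fields, Undecidability

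**AMS Subject Classification:** 14T05, 14P10, 12J25, 03D35

## 1. INTRODUCTION

The valuation of a non-Archimedean real closed field sends convex sets to tropically convex sets, so the feasible regions of convex programs can be studied by piecewise linear methods. Develin and Yu (2007) did this for polyhedra, and Yu (2015) and Allamigeon et al. (2020) for spectrahedra. Allamigeon et al. (2019) proved that the valuations of convex semialgebraic sets are the tropically convex sets whose strata are closed and semilinear.

The situation is more delicate when the valuation also records signs, as in Jell et al. (2022). Leading terms can then cancel, and the outcome depends on coefficients that the valuation forgets. Loho and Végh (2020) and Loho and Skomra (2022) developed notions of convexity for this setting. The closest work to ours is Skomra (2022), whose main theorem characterizes the signed valuations of convex semialgebraic sets among the *regular* sets, that is, the closures of open sets. That work leaves open the extension to arbitrary sets. It also asks whether connectedness can replace regularity in the corresponding theorem for polyhedra.

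We answer both questions. Theorem 9 is a characterization with no hypothesis on the set. Its only non-tropical ingredient is one affine subspace, possibly in a larger ambient space. Theorem 13 shows that the general case differs in nature from the regular one. The criteria of Allamigeon et al. (2019) and Skomra (2022) can be checked by an algorithm, whereas the general property is undecidable in dimension 10, and the number of auxiliary coordinates has no computable bound. Two sign-changing coordinates suffice for this, and one does not (Corollary 11). The question on polyhedra has a negative answer in dimension 3 (Example 7).

## 2. PRELIMINARIES

### 2.1 Generalized Puiseux series

Let $\mathbb K$ be the field of series $\mathbf x=c_1t^{\alpha_1}+c_2t^{\alpha_2}+\cdots$ with nonzero real coefficients that converge absolutely for large $t$, where the real exponents decrease strictly and are either finite in number or tend to $-\infty$. This field is real closed (van den Dries and Speissegger, 1998). We write $\operatorname{val}\mathbf x=\alpha_1$ and $\operatorname{lc}\mathbf x=c_1$, with $\operatorname{val}0=-\infty$, $\operatorname{lc}0=0$ and $t^{-\infty}=0$.

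We put $\mathcal O=\{\operatorname{val}\le0\}$ and $\mathfrak m=\{\operatorname{val}<0\}$. A *unit* is a series of valuation $0$. Carathéodory's theorem holds over every ordered field, so convex hulls are described by first-order formulas. In particular, convex hulls of semialgebraic sets are semialgebraic.

### 2.2 Signed tropical numbers

The set $\mathbb T_\pm$ consists of $-\infty$, the *positive* numbers $a\in\mathbb R$, and the *negative* numbers $\ominus a$ with $a\in\mathbb R$. The rule $a\mapsto e^a$, $\ominus a\mapsto-e^a$, $-\infty\mapsto0$ is a bijection onto $\mathbb R$. We use it to transport to $\mathbb T_\pm$ the order, the topology, the sign, the negation $\ominus$, the modulus $|\cdot|$, and the multiplication $\odot$. The nonnegative elements form $\mathbb T=\mathbb R\cup\{-\infty\}$.

The multivalued sum $a\boxplus b$ is the interval $[\ominus|a|,|a|]$ if $b=\ominus a$, and otherwise it is the summand of largest modulus. For several summands this gives
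$$z\in y_0\boxplus\dots\boxplus y_k\iff\max\{y_0,\dots,y_k,\ominus z,-\infty\}=\max\{\ominus y_0,\dots,\ominus y_k,z,-\infty\}.\tag{1}$$

The *signed valuation* $\operatorname{sval}\mathbf x$ equals $\operatorname{val}\mathbf x$ if $\mathbf x\ge0$ and $\ominus\operatorname{val}\mathbf x$ otherwise. All these operations act on vectors coordinatewise, and we call $\mathbf x$ a *lift* of $\operatorname{sval}\mathbf x$. Comparing leading terms gives the following standard fact.

**Lemma 1.** If $\mathbf x,\mathbf y\in\mathbb K$ are lifts of $x,y$, then $\operatorname{sval}(\mathbf{xy})=x\odot y$ and $\operatorname{sval}(\mathbf x+\mathbf y)\in x\boxplus y$.

### 2.3 Semilinear and definable sets

A subset of $\mathbb R^k$ is *semilinear* if it is a finite union of sets $\{y: Ay\le b,\ A'y<b'\}$, where $A,A'$ are rational and $b,b'$ are real. By Fourier–Motzkin elimination, these are the sets that are first-order definable with parameters in $(\mathbb R,+,<)$. Each of them is a finite union of relatively open polyhedra.

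**Definition 2.** Let $X\subset\mathbb T_\pm^n$, and let $\sigma\in\{-1,0,1\}^n$ have support $I$. The *stratum* of $X$ for $\sigma$ is the set of vectors $(|x_i|)_{i\in I}\in\mathbb R^I$, where $x\in X$ has sign vector $\sigma$. We call $X$ *semilinear* if all its strata are. The *stratified closure* $\operatorname{scl}X$ is obtained by replacing every stratum with its closure in $\mathbb R^I$.

We call a subset of $\mathbb K^n$ *definable* if it is given by a first-order formula, with parameters, in the language of ordered rings enriched by the relation $\operatorname{val}\mathbf x\le\operatorname{val}\mathbf y$. If $X$ is semilinear, then $\operatorname{sval}^{-1}(X)$ is definable, because it is described by signs and by comparisons between valuations of monomials.

**Theorem 3** (Cherlin and Dickmann (1983)). In this language, the theory of real closed fields with a nontrivial convex valuation eliminates quantifiers. In particular, every extension of such valued fields is elementary.

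We call a set *lc-definable* if its formula may also use the maps $\operatorname{val}$ and $\operatorname{lc}$, with variables in $(\mathbb T,+,<)$ and in the ordered residue field $\mathbb R$. Variables in $\mathbb T_\pm$ are handled one sign at a time.

**Theorem 4** (Pas (1989); Allamigeon et al. (2020)).

1. Every lc-definable subset of $\mathbb K^a\times\mathbb T^b\times\mathbb R^c$ is a finite union of sets
$$\{(\mathbf y,\gamma,r):(\operatorname{val}\mathbf p(\mathbf y),\gamma)\in E,\ (\operatorname{lc}\mathbf p(\mathbf y),r)\in G\},$$
where $\mathbf p$ is a tuple of polynomials over $\mathbb K$, $E$ is semilinear, and $G$ is real semialgebraic. In particular, signed valuations of definable sets are semilinear.
2. The signed valuation of a semialgebraic set has closed strata.

Allamigeon et al. (2020) state the second part for $\operatorname{val}$. The signed version follows by treating each sign vector separately.

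### 2.4 Tropical convexity

**Definition 5** (Loho and Végh (2020)). A set $U\subset\mathbb T_\pm^n$ is *TO-convex* if it contains $(\lambda\odot x)\boxplus(\mu\odot y)$ whenever $x,y\in U$ and $\lambda,\mu\in\mathbb T$ satisfy $\max\{\lambda,\mu\}=0$.

For subsets of $\mathbb T^n$ this is the usual tropical convexity. By Lemma 1, the preimage under $\operatorname{sval}$ of a TO-convex set is convex. For $G\subset\mathbb T_\pm^n$ we put
$$\operatorname{tconv}G=\bigcup\Big\{(\lambda_0\odot g_0)\boxplus\dots\boxplus(\lambda_n\odot g_n): g_k\in G,\ \lambda_k\in\mathbb T,\ \max_k\lambda_k=0\Big\}.\tag{2}$$
We say that a coordinate *changes sign* on a set if it takes both positive and negative values there. The next lemma is a small extension of one in Allamigeon et al. (2019).

**Lemma 6.** Suppose that at most one coordinate changes sign on $\mathbf G\subset\mathbb K^n$. Then $\operatorname{sval}(\operatorname{conv}\mathbf G)$ is TO-convex and equals $\operatorname{tconv}(\operatorname{sval}\mathbf G)$.

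*Proof.* Let $\mathbf x,\mathbf y\in\operatorname{conv}\mathbf G$ lift $x,y$, and let $z\in(\lambda\odot x)\boxplus(\mu\odot y)$ with $\lambda,\mu$ as in Definition 5. If this sum is a single point, put $\boldsymbol\mu=t^\mu$. Otherwise it is multivalued in exactly one coordinate $i$. We then choose a lift $\mathbf w$ of $z_i$ with $|\mathbf w|\le\frac12t^\lambda|\mathbf x_i|$ and put $\boldsymbol\mu=(\mathbf w-t^\lambda\mathbf x_i)/\mathbf y_i$, which is positive and has valuation $\mu$. In both cases $(t^\lambda\mathbf x+\boldsymbol\mu\mathbf y)/(t^\lambda+\boldsymbol\mu)$ lifts $z$. This proves TO-convexity.

Induction on the number of summands now gives $\operatorname{tconv}(\operatorname{sval}\mathbf G)\subset\operatorname{sval}(\operatorname{conv}\mathbf G)$. Carathéodory's theorem and Lemma 1 give the other inclusion. ∎

## 3. MAIN RESULTS

### 3.1 Polyhedra

A regular intersection of finitely many signed tropical halfspaces is the signed valuation of a polyhedron. This result of Loho and Skomra is Theorem 10 in Skomra (2022). Here the halfspace of an affine tropical polynomial $P$ consists of the points $x$ for which $P(x)$ meets $\mathbb T$. The following example shows that "regular" cannot be replaced by "connected".

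**Example 7.** Intersect the box $[\ominus0,0]^2\times[-\infty,0]$, which is cut out by six halfspaces, with the halfspaces of
$$x_1\boxplus(\ominus x_2)\boxplus x_3\boxplus(\ominus0)\quad\text{and}\quad(\ominus x_1)\boxplus x_2\boxplus x_3\boxplus(\ominus0).$$
The result is a square with two legs,
$$X=\big([\ominus0,0]^2\times\{0\}\big)\cup\big(\{(0,0),(\ominus0,\ominus0)\}\times[-\infty,0]\big),$$
which is connected. Any lifts of $(0,0,-\infty)$ and $(\ominus0,\ominus0,-\infty)$ have a convex combination whose first and third coordinates vanish. No point of $X$ has $x_1=x_3=-\infty$, so $X$ is not the signed valuation of any convex set.

### 3.2 General convex semialgebraic sets

We start from the following theorem, in which the *maximal* strata are those with $\sigma\in\{-1,1\}^n$.

**Theorem 8** (Skomra (2022)). A regular set $X\subset\mathbb T_\pm^n$ is the signed valuation of a convex semialgebraic set if and only if its interior is TO-convex and its maximal strata are semilinear.

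Our main result covers all sets. We write $\pi$ for the projection onto the first $n$ coordinates.

**Theorem 9.** For any set $X\subset\mathbb T_\pm^n$, the following are equivalent:

1. $X$ is the signed valuation of a convex semialgebraic subset of $\mathbb K^n$.
2. There exist $N\ge n$, a semilinear TO-convex set $U\subset\mathbb T_\pm^N$, and an affine subspace $\mathbf L\subset\mathbb K^N$ such that
$$X=\operatorname{scl}\,\pi\big(U\cap\operatorname{sval}(\mathbf L)\big).\tag{3}$$

When these conditions hold, one can take $U=\mathbb T_\pm^n\times T$ with $T\subset\mathbb T^{N-n}$ tropically convex.

For closed sets, the ordinary closure can be used instead.

**Corollary 10.** A closed set is the signed valuation of a convex semialgebraic set if and only if it is the closure of $\pi(U\cap\operatorname{sval}(\mathbf L))$ for some $U$ and $\mathbf L$ as in Theorem 9. In particular, the closure of every semilinear TO-convex set is such a signed valuation.

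A regular set is the closure of its points with full support. If its maximal strata are semilinear, then the set and its interior are therefore semilinear. Hence the "if" part of Theorem 8 is the case $N=n$, $\mathbf L=\mathbb K^n$, $U=\operatorname{int}X$ of Corollary 10. The same choice of $N$ and $\mathbf L$ extends the criterion of Allamigeon et al. (2019).

**Corollary 11.** Suppose that at most one coordinate changes sign on $X\subset\mathbb T_\pm^n$. Then $X$ is the signed valuation of a convex semialgebraic set if and only if it is TO-convex and its strata are closed and semilinear.

**Example 12.** The diagonal of $\mathbb T_\pm^2$ is the signed valuation of a line. It is not the closure of a TO-convex set, because a TO-convex set containing a positive and a negative diagonal point contains a square. So the subspace $\mathbf L$ is needed already in the plane.

### 3.3 Undecidability

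We call a semilinear set *rational* if its strata are given by linear inequalities with rational data. By (1), the conditions in Theorem 8 and Corollary 11 are first-order statements about $(\mathbb R,+,<)$, so they are decidable for rational sets. No criterion of this kind exists in general.

**Theorem 13.** Let $\mathcal C$ be the class of compact rational semilinear sets $X\subset\mathbb T_\pm^2\times\mathbb T^8$ that are signed valuations of convex subsets of $\mathbb K^{10}$.

1. No algorithm decides, given $X\in\mathcal C$, whether $X$ is the signed valuation of a convex semialgebraic set.
2. Among the sets $X\in\mathcal C$ that have this property, the least $N$ for which (3) is possible is not bounded by any computable function of the description of $X$.

In particular, a compact semilinear set can have a convex lift and no convex semialgebraic lift. Example 19 gives an explicit such set in dimension 6.

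## 4. PROOF OF THE CHARACTERIZATION

### 4.1 From definable to semialgebraic sets

The preimage of a TO-convex set is convex, but it is rarely semialgebraic. We overcome this by comparing two valuations on one extension of $\mathbb K$. For earlier uses of higher rank valuations in tropical convexity, see Joswig and Smith (2018).

**Proposition 14.** If $\mathbf C\subset\mathbb K^n$ is convex and definable, then $\operatorname{scl}(\operatorname{sval}\mathbf C)$ is the signed valuation of a convex semialgebraic set.

*Proof.* The set $Y=\operatorname{sval}\mathbf C$ is semilinear. By Theorem 3, $\mathbf C$ is defined by a formula $\varphi$ built with conjunctions and disjunctions from polynomial sign conditions and from conditions
$$\operatorname{val}\mathbf p(\mathbf x)\le\operatorname{val}\mathbf q(\mathbf x),\qquad\operatorname{val}\mathbf p(\mathbf x)<\operatorname{val}\mathbf q(\mathbf x),$$
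where $\mathbf p,\mathbf q$ are polynomials over $\mathbb K$. Replace these two types of conditions by
$$|\mathbf p(\mathbf x)|\le\omega|\mathbf q(\mathbf x)|,\qquad\theta|\mathbf p(\mathbf x)|<|\mathbf q(\mathbf x)|,\tag{4}$$
respectively. This defines a semialgebraic set $\mathbf S(\theta,\omega)$ depending on two parameters. It suffices to prove that
$$\exists\theta,\omega:\quad\operatorname{sval}\big(\operatorname{conv}\mathbf S(\theta,\omega)\big)=\operatorname{scl}Y.\tag{5}$$
Since $\operatorname{scl}Y$ is semilinear, (5) is a first-order sentence with parameters in $\mathbb K$. We may therefore check it in an elementary extension.

*The extension.* Let $\mathbb H$ be the field of Hahn series with real coefficients and monomials $t^a\theta^b\omega^c$, where the exponents $(a,b,c)\in\mathbb R^3$ are ordered lexicographically and the largest exponent leads. From now on $\theta,\omega$ denote these elements of $\mathbb H$. Let $\mathbb H_0$ be the subfield of series not involving $\omega$. Both fields are real closed and contain $\mathbb K$.

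For $j=1,2$, let $v_j$ send a nonzero series to the first $j$ entries of its leading exponent, and let $\operatorname{sval}_j$ be the signed version of $v_j$. These are convex valuations extending $\operatorname{val}$, where we identify $a$ with $(a,0)$. By Theorem 3, the valued fields $(\mathbb H,v_1)$, $(\mathbb H,v_2)$ and $(\mathbb H_0,v_2)$ are elementary extensions of $\mathbb K$. We verify (5) in $(\mathbb H,v_1)$.

Let $\mathbf C'$ be the set defined by $\varphi$ in $(\mathbb H,v_2)$, which is convex by transfer. We claim that
$$\operatorname{sval}_1(\mathbf C')=\operatorname{sval}_1(\mathbf C'\cap\mathbb H_0^n)=\operatorname{scl}Y.\tag{6}$$
Write each stratum of $Y$ as a finite union of nonempty sets $\Pi=\{y:Ay\le b,\ A'y<b'\}$. By transfer, the corresponding strata of $\operatorname{sval}_2(\mathbf C')$ and of $\operatorname{sval}_2(\mathbf C'\cap\mathbb H_0^n)$ consist of the solutions $(y,y')$ of the same systems over the lexicographic group $\mathbb R^2$. For such a solution we have $Ay\le b$ and $A'y\le b'$, so $y$ lies in the closure of $\Pi$. Conversely, if $y$ lies in that closure and $y^0\in\Pi$, then $(y,y^0-y)$ is a solution. This proves (6).

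*The two inclusions.* Put $\mathbf S=\mathbf S(\theta,\omega)\subset\mathbb H^n$. Since $v_2(\omega)=(0,0)$ and $v_2(\theta)=(0,1)$, each condition in (4) implies the condition on $v_2$ that it replaced. Hence $\operatorname{conv}\mathbf S\subset\mathbf C'$, and (6) gives $\operatorname{sval}_1(\operatorname{conv}\mathbf S)\subset\operatorname{scl}Y$.

Conversely, let $y\in\operatorname{scl}Y$, and choose $\mathbf x\in\mathbf C'\cap\mathbb H_0^n$ with $\operatorname{sval}_1\mathbf x=y$. For $k>0$, the substitution $\theta\mapsto\theta^k$ is an automorphism of the ordered field $\mathbb H_0$. It fixes $\mathbb K$, and it preserves $v_1$ and all comparisons between values of $v_2$. The image $\mathbf x'$ of $\mathbf x$ therefore satisfies the same conditions of $\varphi$ as $\mathbf x$, and $\operatorname{sval}_1\mathbf x'=y$.

A weak inequality $v_2(\mathbf p)\le v_2(\mathbf q)$ in $\mathbb H_0$ gives $|\mathbf p|\le r|\mathbf q|$ for some real $r$, so $|\mathbf p|\le\omega|\mathbf q|$. In a strict inequality, either the values of $v_1$ differ, or the second entries of $v_2$ differ by a positive amount, which the substitution multiplies by $k$. In both cases $\theta|\mathbf p(\mathbf x')|<|\mathbf q(\mathbf x')|$ for large $k$. Thus $\mathbf x'\in\mathbf S$ for large $k$, which proves (5). ∎

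### 4.2 Families of modules

The next two lemmas are real closed versions of results known for algebraically closed valued fields; see Hrushovski (2014, Section 4) and Hrushovski and Loeser (2016). As in those works, we first find points in balls and then build triangular bases.

By a *lattice* we mean a finitely generated $\mathcal O$-submodule of $\mathbb K^m$, of any rank. The lattices in $\mathbb K$ are the free modules $t^r\mathcal O$ with $r\in\mathbb T$. Hence the kernel of a coordinate function on a lattice is a direct summand, and so it is again a lattice. All families below are indexed by a parameter $x$ in a subset of $\mathbb T_\pm^n$.

**Lemma 15.** Let $(\mathbf D_x)$ be an lc-definable family of subsets of $\mathbb K^m$, each empty or a translate of a lattice. Then some finite set meets every nonempty $\mathbf D_x$.

*Proof.* Let $m=1$. By Theorem 4, whether $\mathbf y\in\mathbf D_x$ depends only on $x$ and on the leading terms of finitely many nonzero polynomials evaluated at $\mathbf y$. Factor these polynomials into constants and factors $\mathbf y-\mathbf a$ or $(\mathbf y-\mathbf a)^2+\mathbf b^2$. Let $\mathbf Z$ be the finite set of all $\mathbf a$ that occur.

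Suppose that $\mathbf D_x=\mathbf y+t^r\mathcal O$ misses $\mathbf Z$. Then there is a real $r'>r$ with $r'<\operatorname{val}(\mathbf y-\mathbf a)$ for all $\mathbf a\in\mathbf Z$. Every factor has the same leading term at $\mathbf y$ and at $\mathbf y+t^{r'}$. Hence $\mathbf y+t^{r'}\in\mathbf D_x$, which is a contradiction.

For $m>1$, apply this to the projections onto the first coordinate, obtaining a finite set $\mathbf Z$. For each $\mathbf a\in\mathbf Z$, the fibers of the sets $\mathbf D_x$ over $\mathbf a$ are empty or translates of lattices, so induction applies. ∎

**Lemma 16.** Let $(\mathbf M_x)$ be an lc-definable family of lattices in $\mathbb K^m$. There are vectors $\mathbf b_1,\dots,\mathbf b_\ell\in\mathbb K^m$ such that every element of every $\mathbf M_x$ is a sum $\sum_j\mathbf u_j\mathbf b_j$ with $\mathbf u_j\in\mathbb K$ and $\mathbf u_j\mathbf b_j\in\mathbf M_x$ for all $j$.

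*Proof.* Let $\mathbf M_x^k$ be the lattice of vectors in $\mathbf M_x$ whose first $k-1$ coordinates vanish. Let $\mathbf D_x^k$ consist of the vectors $\mathbf v/\mathbf v_k$, where $\mathbf v\in\mathbf M_x^k$ and $\mathbf v_k$ is nonzero and has the largest possible valuation. These families are lc-definable.

The $k$th coordinates of $\mathbf M_x^k$ form a module $t^r\mathcal O$. If $r=-\infty$, then $\mathbf D_x^k$ is empty and $\mathbf M_x^k=\mathbf M_x^{k+1}$. Otherwise $\mathbf D_x^k$ is a translate of $t^{-r}\mathbf M_x^{k+1}$, and $\mathbf M_x^k=\mathcal Ot^r\mathbf b+\mathbf M_x^{k+1}$ for each $\mathbf b\in\mathbf D_x^k$. By Lemma 15 some finite set meets all nonempty $\mathbf D_x^k$, and this set has the required property. ∎

### 4.3 Lifts by exponential sums

Fix a nonempty convex semialgebraic set $\mathbf X\subset\mathbb K^n$ and put $X=\operatorname{sval}\mathbf X$. For $x\in X$ define
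$$\widehat{\mathbf X}=\{\boldsymbol\kappa(1,\mathbf x):\boldsymbol\kappa>0,\ \mathbf x\in\mathbf X\},\qquad\mathbf Y_x=\{\mathbf y\in\widehat{\mathbf X}:\operatorname{sval}\mathbf y=(0,x)\}.$$
The semialgebraic set $\widehat{\mathbf X}$ is stable under positive linear combinations. Each $\mathbf Y_x$ is nonempty and stable under linear combinations whose coefficients are positive units.

A *chart* consists of an open set $\Omega\subset\mathbb R^k$ with $k\ge0$, a continuous map $\xi:\Omega\to X$ with constant sign vector, a finite set $W\subset\mathbb R^k$, and vectors $\mathbf a_w\in\mathbb K^{n+1}$ for $w\in W$, such that
$$\mathbf s(v):=\sum_{w\in W}t^{\langle w,v\rangle}\mathbf a_w\in\mathbf Y_{\xi(v)}\quad\text{for all }v\in\Omega.\tag{7}$$

**Lemma 17.** The set $X$ is covered by the images $\xi(\Omega)$ of finitely many charts.

*Proof.* Let $\mathbf M_x$ be the $\mathcal O$-module generated by $\mathbf Y_x$. We first show that it is a lattice. Let $r$ be the dimension of the span of $\mathbf Y_x$, and choose $r$ coordinates onto which this span projects bijectively. Let $\delta(\mathbf y_1,\dots,\mathbf y_r)$ be the determinant formed with these coordinates.

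The finite values of $\operatorname{val}\delta$ on $\mathbf Y_x^r$ form a nonempty subset of $\mathbb R$ that is bounded above. This subset is closed, by Theorem 4(2) applied to the graph of $\delta$ over $\widehat{\mathbf X}^r$. So the maximum is attained at some $\mathbf y_1,\dots,\mathbf y_r\in\mathbf Y_x$, and by Cramer's rule these vectors generate $\mathbf M_x$. In particular, $\mathbf M_x$ is the set of $\mathcal O$-linear combinations of $n+1$ points of $\mathbf Y_x$, so the family $(\mathbf M_x)$ is lc-definable. Moreover, the point $\mathbf y=\mathbf y_1+\dots+\mathbf y_r$ satisfies
$$\mathbf y+\mathfrak m\mathbf M_x=\sum_i(1+\mathfrak m)\mathbf y_i\subset\mathbf Y_x.\tag{8}$$

Take $\mathbf b_1,\dots,\mathbf b_\ell$ from Lemma 16. For $J\subset\{1,\dots,\ell\}$, let $E_J$ be the set of triples $(x,\mu,c)\in X\times\mathbb R^J\times(\mathbb R\setminus\{0\})^J$ such that
$$\sum_{j\in J}\mathbf u_j\mathbf b_j\in\mathbf Y_x\quad\text{whenever }\operatorname{val}\mathbf u=\mu\text{ and }\operatorname{lc}\mathbf u=c.$$
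Every $x\in X$ occurs in some $E_J$. Indeed, write the point $\mathbf y$ of (8) as $\sum_{j\in J}\mathbf u_j\mathbf b_j$ with nonzero summands in $\mathbf M_x$. Changing the $\mathbf u_j$ without changing their leading terms alters this sum by an element of $\mathfrak m\mathbf M_x$.

Fix $J$ and the sign vector of $x$. By Theorem 4(1) with no field variables, this part of $E_J$ is a finite union of nonempty products $\Delta\times G$, where $\Delta$ is a relatively open polyhedron in the variables $(x,\mu)$. For each product, choose $c\in G$ and an affine parametrization $v\mapsto(\xi(v),\mu(v))$ of $\Delta$ by an open set $\Omega\subset\mathbb R^k$. Then $\sum_jc_jt^{\mu_j(v)}\mathbf b_j\in\mathbf Y_{\xi(v)}$ for all $v\in\Omega$. Collecting the terms for which the affine functions $\mu_j$ have the same linear part gives (7). ∎

### 4.4 End of the proof

To pass from charts to a tropically convex set, we perturb the exponents in (7) by a strictly convex function of $w$. The link between convex functions and tropical moment cones behind this choice is studied by Blekherman et al. (2022).

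*Proof of Theorem 9.* Suppose that (3) holds. The set
$$\mathbf C=\pi\big(\mathbf L\cap\operatorname{sval}^{-1}(U)\big)\tag{9}$$
is convex and definable, and $\operatorname{sval}\mathbf C=\pi(U\cap\operatorname{sval}\mathbf L)$. Proposition 14 gives the first condition.

Conversely, let $X=\operatorname{sval}\mathbf X$ with $\mathbf X$ convex and semialgebraic. We may assume that $\mathbf X$ is nonempty. Let $\mathbf A\in\mathbb K^{(n+1)\times m}$ have as its columns the vectors $\mathbf a_w$ of all the charts from Lemma 17. Put
$$T=\{\tau\in\mathbb T^m:\mathbf{Au}\in\widehat{\mathbf X}\text{ for every lift }\mathbf u\text{ of }\tau\},\qquad\mathbf L=\{(\mathbf x,\mathbf u):\mathbf{Au}=(1,\mathbf x)\}.$$

The set $T$ is semilinear by Theorem 4, and it is invariant under adding a real constant to all coordinates. It is also stable under coordinatewise maximum, because every lift of $\max\{\tau,\tau'\}$ is the sum of a lift of $\tau$ and a lift of $\tau'$. To see this, halve the $j$th coordinate if $\tau_j=\tau'_j$, and otherwise split off $t^{\min\{\tau_j,\tau'_j\}}$. Hence $T$ is tropically convex, and $U=\mathbb T_\pm^n\times T$ is TO-convex.

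If $(\mathbf x,\mathbf u)\in\mathbf L$ and $\operatorname{sval}\mathbf u\in T$, then $\mathbf x\in\mathbf X$. Since $X$ has closed strata, it contains the right-hand side of (3).

For the other inclusion, let $x=\xi(v)$ lie in the image of one of the charts. Take $\varepsilon>0$ so small that $v+2\varepsilon w\in\Omega$ for all $w\in W$. Define $\tau\in\mathbb T^m$ by
$$\tau_w=\langle w,v\rangle+\varepsilon\|w\|^2$$
on the columns of this chart, and by $-\infty$ on the other columns. Let $\mathbf u$ be any lift of $\tau$, so that $\mathbf u_w=\mathbf g_wt^{\tau_w}$ with positive units $\mathbf g_w$.

The matrix $\mathbf G=(t^{-\varepsilon\|w-w'\|^2})_{w,w'\in W}$ is congruent to the identity modulo $\mathfrak m$. Therefore the entries of $\boldsymbol\lambda=\mathbf G^{-1}\mathbf g$ are positive units. Expanding $\|w-w'\|^2$, we obtain
$$\sum_{w'\in W}\boldsymbol\lambda_{w'}\,t^{-\varepsilon\|w'\|^2}\,\mathbf s(v+2\varepsilon w')=\sum_{w\in W}t^{\tau_w}(\mathbf G\boldsymbol\lambda)_w\,\mathbf a_w=\mathbf{Au}.\tag{10}$$
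The left-hand side is a positive combination of points of $\widehat{\mathbf X}$, so $\tau\in T$.

The summands on the left of (10) all have the sign vector of $(0,x)$, and their signed valuations tend to $(0,x)$ as $\varepsilon\to0$. No cancellation occurs, so the same holds for $\mathbf{Au}$. Write $\mathbf{Au}=\boldsymbol\kappa(1,\mathbf x_\varepsilon)$ with $\boldsymbol\kappa>0$. Then $(\mathbf x_\varepsilon,\mathbf u/\boldsymbol\kappa)\in\mathbf L\cap\operatorname{sval}^{-1}(U)$, and $\operatorname{sval}\mathbf x_\varepsilon$ tends to $x$ within its stratum. This proves (3). ∎

*Proof of Corollary 10.* By Theorem 9, it suffices to show that $\operatorname{sval}(\operatorname{cl}\mathbf X)=\operatorname{cl}(\operatorname{sval}\mathbf X)$ for convex semialgebraic $\mathbf X$. This can be deduced from the separation results of Loho and Skomra (2022), but we give a direct argument. Continuity of $\operatorname{sval}$ gives the inclusion $\subset$.

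Let $x\in\operatorname{cl}(\operatorname{sval}\mathbf X)$ and $I=\{i:x_i\ne-\infty\}$. Then $x$ is a limit of points from one closed polyhedron in one stratum of $\operatorname{sval}\mathbf X$. For $k\ge1$, consider the part of this polyhedron where the moduli outside $I$ are at most $-k$. Its projection to $\mathbb R^I$ is closed, so it contains $(|x_i|)_{i\in I}$. We obtain points $x^k\in\operatorname{sval}\mathbf X$ that agree with $x$ on $I$ and have moduli at most $-k$ elsewhere.

By Theorem 4(1), the set $\{(\operatorname{sval}\mathbf y,\operatorname{lc}\mathbf y):\mathbf y\in\mathbf X\}$ is a finite union of products. After passing to a subsequence, the $x^k$ thus have lifts $\mathbf x^k\in\mathbf X$ with the same leading coefficients. These lifts lie in the closed and bounded semialgebraic set
$$\{\mathbf y\in\operatorname{cl}\mathbf X:\ \tfrac12\le\mathbf y_i/\mathbf x^1_i\le2\text{ for }i\in I,\ \ |\mathbf y_j|\le1\text{ for }j\notin I\}.$$
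The function $\sum_{j\notin I}\mathbf y_j^2$ attains its minimum on this set (Bochnak et al., 1998, Section 2.5). The points $\mathbf x^k$ show that the minimum is zero, so a minimizer is a lift of $x$. ∎

*Proof of Corollary 11.* Necessity follows from Lemma 6 and Theorem 4. For sufficiency, apply Theorem 9 with $U=X$ and $\mathbf L=\mathbb K^n$. ∎

## 5. PROOF OF UNDECIDABILITY

### 5.1 Sets associated with relations

Let $D\subset\mathbb R^d$ be a nonempty compact box, and let $R\subset D\times D$ be semilinear and relatively open. A *chain of length $k$* is a sequence $\alpha^0,\dots,\alpha^k$ with $(\alpha^j,\alpha^{j+1})\in R$ for all $j<k$. The *height* of $R$ is the supremum of the lengths of its chains. We construct a set whose convex lifts must have leading coefficients that decrease along chains.

Put $h(\alpha)=(\alpha_1,\dots,\alpha_d,-\sum_i\alpha_i)\in\mathbb R^{d+1}\subset\mathbb T^{d+1}$. For $\varepsilon\ge0$ we have
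$$h(\alpha)\le h(\beta)+\varepsilon\text{ coordinatewise}\ \Longrightarrow\ \|\alpha-\beta\|_\infty\le d\varepsilon.\tag{11}$$
For $\alpha,\beta\in D$, consider the following points of $\mathbb T_\pm^2\times\mathbb T^{d+1}\times\mathbb T^{d+1}$:
$$\begin{aligned}p_\alpha&=(0,\,0,\,h(\alpha),\,-\infty),&f^+_{\alpha\beta}&=(-\infty,\,0,\,h(\alpha),\,h(\beta)),\\q_\beta&=(\ominus0,\,\ominus0,\,-\infty,\,h(\beta)),&f^-_{\alpha\beta}&=(-\infty,\,\ominus0,\,h(\alpha),\,h(\beta)).\end{aligned}$$
Let $P=\{p_\alpha:\alpha\in D\}$ and $Q=\{q_\beta:\beta\in D\}$, and define
$$F=\{f^+_{\alpha\beta}:(\beta,\alpha)\notin R\}\cup\{f^-_{\alpha\beta}:(\alpha,\beta)\notin R\},\qquad X_R=\operatorname{tconv}(P\cup F)\cup\operatorname{tconv}(Q\cup F).$$
The sets $P,Q,F$ are semilinear, and they are compact because $D$ is compact and $R$ is open. By (1) and (2), $X_R$ is a projection of a compact semilinear set, so it is compact and semilinear. If $D$ and $R$ are rational, Fourier–Motzkin elimination computes a rational description of $X_R$.

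**Proposition 18.**

1. If some function $c:D\to\mathbb R_{>0}$ satisfies $c(\alpha)>c(\beta)$ for all $(\alpha,\beta)\in R$, then $X_R$ is the signed valuation of a convex set.
2. If $R$ has finite height, then $X_R$ is the signed valuation of a convex semialgebraic set.
3. If $X_R$ has a representation (3) with $\mathbf L\subset\mathbb K^N$, then the height of $R$ is less than $2^{2^{N+3}}$.

Consequently, $X_R$ is the signed valuation of a convex semialgebraic set if and only if $R$ has finite height.

*Proof.* *Part 1.* Put $\mathbf F=\operatorname{sval}^{-1}(F)$ and
$$\begin{aligned}\mathbf P&=\{(1,c(\alpha),\mathbf z,0):\alpha\in D,\ \operatorname{sval}\mathbf z=h(\alpha)\},\\\mathbf Q&=\{(-1,-c(\beta),0,\mathbf z'):\beta\in D,\ \operatorname{sval}\mathbf z'=h(\beta)\}.\end{aligned}$$
The midpoint of a point of $\mathbf P$ and a point of $\mathbf Q$ is $\frac12(0,c(\alpha)-c(\beta),\mathbf z,\mathbf z')$. If $c(\alpha)\ge c(\beta)$, then $f^+_{\alpha\beta}\in F$, and if $c(\alpha)\le c(\beta)$, then $f^-_{\alpha\beta}\in F$. So the midpoint lies in $\mathbf F$ when $c(\alpha)\ne c(\beta)$, and otherwise it is the average of two points of $\mathbf F$.

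Suppose that a convex combination gives positive weights to some $\mathbf p\in\mathbf P$ and $\mathbf q\in\mathbf Q$. Subtract the smaller weight from both and give the total removed weight to their midpoint. This eliminates one of the two points and adds only points of $\mathbf F$. Repeating this step shows that
$$\mathbf C:=\operatorname{conv}(\mathbf P\cup\mathbf Q\cup\mathbf F)=\operatorname{conv}(\mathbf P\cup\mathbf F)\cup\operatorname{conv}(\mathbf Q\cup\mathbf F).$$
On each of the two pieces, only the second coordinate can change sign. Lemma 6 gives $\operatorname{sval}\mathbf C=X_R$.

*Part 2.* Let $c(\alpha)$ be one plus the largest length of a chain starting at $\alpha$. This function satisfies the hypothesis of Part 1, takes finitely many values, and has semilinear level sets. The set $\mathbf C$ above is then definable. Since $X_R$ has closed strata, Proposition 14 applies.

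*Part 3.* Now let $\mathbf C$ be the convex set (9), so that $\operatorname{scl}(\operatorname{sval}\mathbf C)=X_R$. We first choose lifts with few different leading coefficients.

Let $\widehat{\mathbf L}\subset\mathbb K^{N+1}$ be the span of $\{1\}\times\mathbf L$. Up to positive scaling, it has at most $2^{N+2}$ nonzero vectors of minimal support. Fix a set $\mathcal E$ of representatives. Every vector of $\widehat{\mathbf L}$ is a nonnegative combination of vectors of $\mathcal E$ in which no two summands have opposite signs in any coordinate. This is the conformal decomposition of Rockafellar (1969), which holds over every ordered field.

Decompose a point of $\{1\}\times\mathbf L$ in this way, and replace each coefficient $\boldsymbol\lambda$ by $t^{\operatorname{val}\boldsymbol\lambda}$. The signed valuation does not change, and the leading coefficient of coordinate $i$ becomes the sum of $\operatorname{lc}\mathbf e_i$ over a subset of $\mathcal E$. Division by a positive unit brings the point back to $\{1\}\times\mathbf L$. Hence there is a set $\Lambda\subset\mathbb R$ of at most $4^{|\mathcal E|}\le2^{2^{N+3}}$ numbers such that every $x\in\operatorname{sval}\mathbf C$ with $x_1\ne-\infty$ has a lift $\mathbf x\in\mathbf C$ with $\operatorname{lc}(\mathbf x_2/\mathbf x_1)\in\Lambda$.

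Let $\alpha^0,\dots,\alpha^k$ be a chain. Choose $x^j\in\operatorname{sval}\mathbf C$ in the same stratum as, and close to, $p_{\alpha^j}$ for even $j$ and $q_{\alpha^j}$ for odd $j$. One block of $x^j$ equals $-\infty$, so its expression (2) involves only $P$ or only $Q$. Thus $x^j$ equals $(0,0,z^j,-\infty)$ or $(\ominus0,\ominus0,-\infty,z^j)$, with $z^j$ close to $h(\alpha^j)$. By (11) and the openness of $R$, we may assume that for all $\gamma,\gamma'\in D$ and $j<k$,
$$h(\gamma)\le z^j\text{ and }h(\gamma')\le z^{j+1}\ \Longrightarrow\ (\gamma,\gamma')\in R.\tag{12}$$
Take lifts $\mathbf x^j\in\mathbf C$ such that the positive units $\boldsymbol\rho_j=\mathbf x^j_2/\mathbf x^j_1$ have leading coefficients in $\Lambda$.

Fix $j<k$. The points $\mathbf x^j$ and $\mathbf x^{j+1}$ have a convex combination $\mathbf r\in\mathbf C$ with $\mathbf r_1=0$, and both weights are units. The point $\operatorname{sval}\mathbf r\in X_R$ has first coordinate $-\infty$, so its expression (2) involves only points of $F$. Call the points that occur there with coefficient $0$ *dominant*. There is at least one.

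- If $j$ is even, then $\mathbf r_2$ is a positive unit times $\boldsymbol\rho_j-\boldsymbol\rho_{j+1}$, and the last two blocks of $\operatorname{sval}\mathbf r$ are $(z^j,z^{j+1})$. By (12), each dominant point $f^\pm_{\alpha\beta}$ has $(\alpha,\beta)\in R$, so its sign is $+$. Hence $\operatorname{sval}\mathbf r_2=0$.
- If $j$ is odd, then $\mathbf r_2$ is a positive unit times $\boldsymbol\rho_{j+1}-\boldsymbol\rho_j$, and the last two blocks are $(z^{j+1},z^j)$. Each dominant point has $(\beta,\alpha)\in R$, so its sign is $-$. Hence $\operatorname{sval}\mathbf r_2=\ominus0$.

In both cases $\boldsymbol\rho_j-\boldsymbol\rho_{j+1}$ is a positive unit. Therefore $\operatorname{lc}\boldsymbol\rho_0>\dots>\operatorname{lc}\boldsymbol\rho_k$, and $k<|\Lambda|$.

The last assertion follows from Parts 2 and 3 and Theorem 9. ∎

**Example 19.** Let $D=[1,2]$ and $R=\{(\alpha,\beta)\in D\times D:\alpha>\beta\}$. The choice $c(\alpha)=\alpha$ shows that the compact semilinear set $X_R\subset\mathbb T_\pm^6$ is the signed valuation of a convex set. Since $R$ has infinite height, no such convex set is semialgebraic.

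### 5.2 Turing machines

We consider deterministic Turing machines with one two-way infinite tape. We assume that the head moves at every step, since a stationary step can be replaced by two moves. A machine is *mortal* if it halts from every configuration, with arbitrary state and arbitrary contents of the whole tape. By compactness of the space of configurations, this holds if and only if the lengths of its runs are bounded.

**Theorem 20** (Hooper (1966)). It is undecidable whether a given Turing machine is mortal.

We use the encoding of machines by piecewise affine maps due to Moore (1990), which Blondel et al. (2001) combined with Theorem 20. We need an open relation rather than the graph of a map, so we let the map act on small squares.

*Proof of Theorem 13.* Consider a machine with states $0,\dots,m-1$ and symbols $0,\dots,b-1$, where $b\ge2$. Encode the configuration with state $i$, tape $(a_k)_{k\in\mathbb Z}$ and head at position $0$ by the point $(i+u,v)$, where
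$$u=\sum_{k\ge1}a_{-k}b^{-k},\qquad v=\sum_{k\ge0}a_kb^{-k-1}.$$
The triples $(i,a_{-1},a_0)$ correspond to disjoint open squares $S\subset[0,m]\times[0,1]$ of side $1/b$. Suppose that the machine has an instruction for $(i,a_0)$, which writes $a$ and enters state $i'$. On $S$ define $g(i+u,v)$ to be
$$\Big(i'+\frac{a+u}{b},\ bv-a_0\Big)\quad\text{or}\quad\Big(i'+bu-a_{-1},\ \frac{a_{-1}+v}{b}+\frac{a-a_0}{b^2}\Big),$$
according to whether the head moves right or left. On the remaining squares, $g$ is undefined.

The map $g$ preserves the set of points with two irrational coordinates, and on these points it performs one step of the machine. The domain of the iterate $g^k$ is open, so it contains such a point if it is nonempty. Conversely, a run of $k$ steps reads finitely many cells, and the other cells can be filled so that $u$ and $v$ are irrational. Thus $g^k$ has nonempty domain if and only if the machine has a run of $k$ steps.

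Let $D=[0,m]\times[0,1]^2$. For $\alpha\in D$, let $B_\alpha$ be the closed axis-parallel square with center $(\alpha_1,\alpha_2)$ and side $2\alpha_3$. Declare $(\alpha,\beta)\in R$ if the following conditions hold:

- $\alpha_3>\beta_3$;
- $B_\alpha$ is contained in one of the open squares $S$ on which $g$ is defined;
- $B_\beta\subset\operatorname{int}g(B_\alpha)$.

On each $S$, the linear part of $g$ is diagonal with entries $b$ and $1/b$. Hence $R$ is a finite union of subsets of $D\times D$ given by strict rational linear inequalities. It is relatively open and computable from the machine.

Given a chain $\alpha^0,\dots,\alpha^k$, a point of $B_{\alpha^k}$ can be pulled back successively to $B_{\alpha^{k-1}},\dots,B_{\alpha^0}$. This produces a point in the domain of $g^k$. Conversely, if $y$ lies in that domain, then the points $\alpha^j=(g^j(y),\varepsilon(2b)^{-j})$, $0\le j\le k$, form a chain for small $\varepsilon>0$. So the height of $R$ is the supremum of the lengths of the runs of the machine.

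Here $d=3$, so $X_R\subset\mathbb T_\pm^2\times\mathbb T^8$. Proposition 18(1) with $c(\alpha)=1+\alpha_3$ shows that $X_R\in\mathcal C$. By the same proposition, $X_R$ is the signed valuation of a convex semialgebraic set if and only if the machine is mortal. The first claim follows from Theorem 20.

Finally, suppose that a bound $N$ as in the second claim could be computed from $X_R$. By Proposition 18(3), the machine would be mortal if and only if it had no run of $2^{2^{N+3}}$ steps. This can be tested by a finite search, which contradicts Theorem 20. ∎

We have not tried to minimize the dimension in Theorem 13. Dimension 1 is decidable by Corollary 11, and our results do not settle dimensions 2 to 9.

**Problem 21.** What is the largest $n$ for which one can decide whether a rational semilinear subset of $\mathbb T_\pm^n$ is the signed valuation of a convex semialgebraic set?

## REFERENCES

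Allamigeon, X., Gaubert, S., and Skomra, M. (2019). The tropical analogue of the Helton–Nie conjecture is true. *J. Symbolic Comput.*, 91, 129–148.

Allamigeon, X., Gaubert, S., and Skomra, M. (2020). Tropical spectrahedra. *Discrete Comput. Geom.*, 63, 507–548.

Blekherman, G., Rincón, F., Sinn, R., Vinzant, C., and Yu, J. (2022). Moments, sums of squares, and tropicalization. arXiv preprint.

Blondel, V.D., Bournez, O., Koiran, P., Papadimitriou, C.H., and Tsitsiklis, J.N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.*, 255(1–2), 687–696.

Bochnak, J., Coste, M., and Roy, M.F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Cherlin, G. and Dickmann, M.A. (1983). Real closed rings II. Model theory. *Ann. Pure Appl. Logic*, 25(3), 213–231.

Develin, M. and Yu, J. (2007). Tropical polytopes and cellular resolutions. *Exp. Math.*, 16(3), 277–291.

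Hooper, P.K. (1966). The undecidability of the Turing machine immortality problem. *J. Symbolic Logic*, 31(2), 219–234.

Hrushovski, E. (2014). Imaginaries and definable types in algebraically closed valued fields. arXiv:1403.7326.

Hrushovski, E. and Loeser, F. (2016). *Non-Archimedean Tame Topology and Stably Dominated Types*, volume 192 of *Ann. of Math. Stud.* Princeton University Press.

Jell, P., Scheiderer, C., and Yu, J. (2022). Real tropicalization and analytification of semialgebraic sets. *Int. Math. Res. Not.*, 2022(2), 928–958.

Joswig, M. and Smith, B. (2018). Convergent Hahn series and tropical geometry of higher rank. arXiv:1809.01457.

Loho, G. and Skomra, M. (2022). Signed tropical halfspaces and convexity. arXiv:2206.13919.

Loho, G. and Végh, L.A. (2020). Signed tropical convexity. In *Proceedings of ITCS 2020*, 24:1–24:35.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 64(20), 2354–2357.

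Pas, J. (1989). Uniform p-adic cell decomposition and local zeta functions. *J. Reine Angew. Math.*, 399, 137–172.

Rockafellar, R.T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, 104–127. University of North Carolina Press.

Skomra, M. (2022). Signed tropicalizations of convex semialgebraic sets. Extended abstract.

van den Dries, L. and Speissegger, P. (1998). The real field with convergent generalized power series. *Trans. Amer. Math. Soc.*, 350(11), 4377–4421.

Yu, J. (2015). Tropicalizing the positive semidefinite cone. *Proc. Amer. Math. Soc.*, 143(5), 1891–1895.
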